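# The Computational Cost of a Small Loss Gap in Outlier-robust Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-sparse linear regression when the squared loss of every outlier exceeds that of the clean samples by a gap $\rho$. For large $\rho$, Barik and Honorio give guarantees from order $k^3\log^2p$ clean samples. We show that no fixed power of $k$ serves all gaps for statistical query algorithms or low-degree tests, even with Gaussian predictors and 1% outliers. The exponent of $k$ must grow like $1/\rho$ for the worst bounded noise, and like $1/\sqrt\rho$ for uniform noise. A polynomial-time algorithm attains both orders and identifies every clean sample. For every other fixed bounded noise law, its exponent stays bounded as $\rho\to0$.

## 1 Introduction

A constant proportion of arbitrary outliers rules out consistent estimation of a regression vector. Barik and Honorio (2023) avoid this obstacle by requiring outliers to fit the true model worse than clean samples, by a gap $\rho$. They state that an invex relaxation then finds clean samples and the support from order $k^3\log^2p$ clean samples. Their Lemma 4.6 needs $\rho$ to be sufficiently large, and they remark that small gaps are difficult. We determine how difficult.

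The computational lower bounds we know of impose no gap. Brennan and Bresler (2020) give evidence for a $k^2$ barrier. Liu and Novikov (2024) prove statistical query (SQ) barriers at $k^2$ and, for unknown covariance, at $k^4$. Unbounded exponents are known when most samples are outliers (Diakonikolas, Kane, Pensia, Pittas and Stewart, 2021).

The closest result is due to Diakonikolas, Gao, Kane, Pensia and Xie (2026). With standard Gaussian noise and a proportion $\epsilon$ of corrupted responses, error $\delta$ costs SQ algorithms $p^{\Omega(\epsilon^2/\delta^2)}$ samples. Their outliers may overlap the clean samples. Ours must leave a slab empty and still hide it.

Three observations guide the analysis.

**Observation 1.** Under the true vector, a window of residual values is empty. A wrong vector moves clean samples into this window, and outliers cannot remove them. So the problem is statistically easy.

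**Observation 2.** To hide a signal of norm $\tau$ from polynomials of degree $D$, the outliers must flatten the response over a range of width $\tau\sqrt D$. A fixed outlier budget therefore forces $\tau\lesssim D^{-1/2}$.

**Observation 3.** Polynomials detect an empty window more easily next to a flat noise density than next to an oscillating one. This is why two exponents appear.

**Contributions.**

1. We reduce the question to a moment problem in the plane and solve that problem up to constants (Section 3).
2. We prove SQ and low-degree lower bounds of $k^{\Omega(\epsilon^2/\rho)}$ samples for bounded noise and $k^{\Omega(\epsilon/\sqrt\rho)}$ for uniform noise. Exhaustive search solves the same instances with $O(\rho^{-2}k\log p)$ samples (Theorem A.1).
3. We give an algorithm whose exponents have the same order in $\rho$. It tolerates any fixed proportion of adversarial outliers, including a majority (Theorem A.2).

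## 2 Data generative process

Fix $\alpha,\rho\in(0,1]$ and $M\ge1$. We observe $n$ samples in arbitrary order, of which $r\ge\alpha n$ are clean.

**Clean model.** The clean samples are i.i.d., with
$$y_i=\langle X_i,\theta^*\rangle+e_i,\qquad X_i\sim N(0,I_p),\qquad \|\theta^*\|_0=k,\qquad\|\theta^*\|_2\le M .$$
The noise $e_i$ is independent of $X_i$ and has a law $\nu$ on $[-1,1]$.

**$\rho$-Outlier model.** The other samples may depend on $\theta^*$ and on the clean data. They need only satisfy $(y_i-\langle X_i,\theta^*\rangle)^2\ge1+\rho$. Equivalently, their absolute residuals are at least $1+\gamma$, where
$$\gamma=\sqrt{1+\rho}-1\in[\rho/3,\rho/2].$$
We call $J=[1+\gamma/4,\,1+3\gamma/4]$ the *window*.

Such data satisfy Definition 2.1 of Barik and Honorio, and $\Sigma=I$ satisfies both of their covariance assumptions. Conversely, if the support of a fixed $\nu$ reaches $1$ or $-1$, their definition implies ours with gap $\rho/2$, with probability tending to one.

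**Two noise laws.** Our hard instances use densities proportional to $F\mathbf 1_{[-1,1]}$.

- The *uniform law* has $F\equiv1$.
- The *comb law*, defined for $\gamma\le1/4$, has $F(t)=2\cdot\mathbf 1\{\operatorname{dist}(t,T\mathbb Z)\le T/4\}$. The period $T\in[2\gamma,4\gamma]$ is chosen so that $1/T-1/4$ is an integer. Then $F(t)=0$ for $1<|t|<1+\gamma$.

Both laws have mean zero, and $2\le\int_{-1}^1F\le3$.

**Notation.** The variable $Z$ is standard normal with density $\phi$, and $h_j$ are the orthonormal Hermite polynomials. We write $\mathcal P_D$ for the univariate polynomials of degree at most $D$. For a function $q$, we put $\|q\|_s=(\mathbb E|q(Z)|^s)^{1/s}$. The constants $c,C>0$ are universal.

## 3 Masks

Suppose a guess $\theta$ has error $\theta^*-\theta=\tau v$, with $v$ a unit vector. Map each sample to $x=\langle X,v\rangle$ and $z=y-\langle X,\theta\rangle$. Its true residual is $z-\tau x$. Clean samples follow the law $P_{\tau,\nu}$ of $(Z,\tau Z+e)$.

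**Definition 3.1.** A measure $\mu$ on $\mathbb R^2$ of mass at most one is a *mask of order $D$* for $(\nu,\tau)$, where $\tau>0$, if:

1. $\mu=aP_{\tau,\nu}+Q$, where $a\ge\alpha$ and $Q\ge0$ is concentrated on $O=\{|z-\tau x|\ge1+\gamma\}$;
2. $\int\psi(z)q(x)\,d\mu=\mathbb Eq(Z)\int\psi(z)\,d\mu$ for all $q\in\mathcal P_D$ and all bounded measurable $\psi$ with compact support.

**Theorem 3.2.** *There are universal $c_0,c>0$ with the following property. Let $\epsilon\in(0,1/2]$, $\alpha=1-\epsilon$, $D\ge1$ and $\tau=c_0\epsilon/\sqrt D$. Assume one of:*

- **(U)** *$\nu$ is uniform and $D\le c\epsilon/\sqrt\rho$;*
- **(C)** *$\nu$ is the comb law and $D\le c\epsilon^2/\rho$.*

*Then some probability measure is a mask of order $D$ for $(\nu,\tau)$. It has a density $R$ with respect to the product of $N(0,1)$ and its own $z$-marginal, and $\mathbb E(R-1)^2\le16$ under that product.*

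The proof is in Appendix A.3. We now show that these orders are the largest possible as $\rho\to0$.

**Theorem 3.3.** *The order $D$ of any mask satisfies:*

1. *$D\le C(\alpha^{-2}+\alpha^{-1}\rho^{-1})$ for every $\nu$;*
2. *$D\le C(\alpha^{-2}+\alpha^{-1}\rho^{-1/2})$ if $\nu$ is uniform on $[-1,1]$;*
3. *$D\le D_0(\nu,\alpha)<\infty$ for every other $\nu$, where $D_0$ does not depend on $\rho$.*

We use three lemmas. In each, $\mu$ is a mask of order $D\ge1$ for $(\nu,\tau)$.

**Lemma 3.4.** *If a closed interval $I$ of length $\ell\ge0$ has $\nu(I)\ge\beta>0$, then $D\le32(3+\ell/\tau)^2/(\alpha\beta)^2$.*

*Proof.* Let $g_u(x)=e^{ux/2-u^2/4}$, so that $g_u^2\phi$ is the $N(u,1)$ density. The squared Hermite coefficients of $g_u$ are the Poisson$(u^2/4)$ probabilities. Let $q_u$ be the truncation of $g_u$ at degree $\lfloor D/2\rfloor$.

For $u^2\le D/8$, Markov's inequality gives $\|g_u-q_u\|_2^2\le u^2/(2D)\le1/16$. Hence
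$$\int_{u-1}^{u+1}q_u^2\phi\ge(\sqrt{0.68}-1/4)^2\ge1/4 .$$
Put $I_u=I+\tau[u-1,u+1]$. Since $\|q_u\|_2\le1$,
$$\mu(z\in I_u)\ge\int\mathbf 1_{I_u}(z)q_u(x)^2\,d\mu\ge\alpha\beta/4 .$$
Spacing the values of $u$ by $3+\ell/\tau$ gives at least $\sqrt{D/2}/(3+\ell/\tau)$ disjoint intervals $I_u$. Their total mass is at most one. ∎

**Lemma 3.5.** *If $D\ge2$, then $D\le96\tau^2/\gamma^2$.*

*Proof.* Let $d$ be the largest even integer with $2d-2\le D$. Let $x_1<x_2<\cdots$ be the positive zeros of $h_d$. The expansion
$$h_d(x)/h_d(0)=1-\tfrac d2x^2+\tfrac{d(d-2)}{24}x^4-\cdots$$
gives $\sum x_i^{-2}=d/2$ and $\sum x_i^{-4}=d(d+1)/6$. Thus $x_1^2\le3/(d+1)$.

The polynomial $P=h_d^2/(x^2-x_1^2)$ lies in $\mathcal P_D$, and $\mathbb EP(Z)=0$ by orthogonality. So $\int\mathbf 1_J(z)P(x)\,d\mu=0$.

When $z\in J$, both clean points and outliers have $|x|\ge\gamma/(4\tau)$. If $\gamma/(4\tau)>x_1$, the integrand would be nonnegative, and positive on a set of positive clean mass. Hence $\gamma/(4\tau)\le x_1$, and $D<2(d+1)\le96\tau^2/\gamma^2$. ∎

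**Lemma 3.6.** *If $\nu$ is uniform, $D\ge4$ and $\tau^2\le1/2$, then $D\le32\tau^2/\gamma$.*

*Proof.* Let $d=\lfloor D/4\rfloor$, and let $\lambda_1<\lambda_2<\cdots$ be the zeros of the Laguerre polynomial $L_d$. Its lowest coefficients give $\sum\lambda_i^{-1}=d$ and $\sum\lambda_i^{-2}=d(d+1)/2$. Thus $\lambda_1\le2/(d+1)$. It therefore suffices to prove that $s_0:=\gamma/(2\tau^2)\le2\lambda_1$.

Suppose not. Set
$$q(s)=\frac{L_d(s/2)}{s-2\lambda_1},\qquad U(s)=e^{s/2}\int_s^\infty(t-s_0)q(t)^2e^{-t/2}\,dt .$$
Then $U$ is a polynomial of degree $2d-1$. Orthogonality gives $\int_0^\infty(t-2\lambda_1)q(t)^2e^{-t/2}dt=0$, so $U(0)<0$. For $s\ge s_0$ we have $U\ge0$ and $U'\le U/2$.

Put $x_0=1/\tau$, $s=(x^2-x_0^2)/2$ and $V(x)=xU(s)$. Define
$$P=xV-V'=x^2\big(U(s)-U'(s)\big)-U(s)\in\mathcal P_{4d}.$$
Since $P\phi=-(V\phi)'$, we have $\mathbb EP(Z)=0$ and
$$\int_{-x_0}^{x_0}P\phi=-2x_0U(0)\phi(x_0)>0 .$$
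By continuity, there is $\zeta\in(0,\gamma/2]$ such that $\int_{|z-\tau x|\le1}P\phi\,dx>0$ whenever $|z|\le\zeta$.

Outliers with $|z|\le\zeta$ have $|x|\ge x_0(1+\gamma/2)$. For them $s\ge s_0$, so $P\ge(x^2/2-1)U(s)\ge0$. Thus $\int\mathbf 1\{|z|\le\zeta\}P(x)\,d\mu>0$, contradicting Definition 3.1. ∎

*Proof of Theorem 3.3.* We may assume $D\ge4$. Apply Lemma 3.4 with $I=[-1,1]$. If $\tau^2>1/2$, it gives $D\le C/\alpha^2$. Otherwise it gives $D\le C/(\alpha\tau)^2$. Multiplying this by the bound of Lemma 3.5 or Lemma 3.6 proves parts 1 and 2.

For part 3, if $\nu$ has an atom, use Lemma 3.4 with $\ell=0$. If $\nu$ has no atom and is not uniform, its distributional derivative on $(-1,1)$ is nonzero. So some smooth $\psi$, supported in $[-1+\zeta,1-\zeta]$ for some $\zeta>0$, has $\mathbb E\psi'(e)\ne0$.

Outliers with $\psi(z)\ne0$ have $|x|\ge\zeta/\tau$. Using $\int\psi x\,d\mu=0$ and Gaussian integration by parts,
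$$\alpha\tau\,|\mathbb E\psi'(e+\tau Z)|\le\int|\psi x|\,dQ\le(\tau/\zeta)^3\int|\psi|x^4\,d\mu\le3(\tau/\zeta)^3\max|\psi| .$$
This forces $\tau\ge\tau_0(\nu,\alpha)>0$, and Lemma 3.4 finishes the proof. ∎

## 4 Estimation and support recovery

We now state the main result. Its formal versions are Theorems A.1 and A.2.

**Theorem 4.1 (Informal).** *Fix any outlier proportion in $(0,1)$. Efficient estimation and support recovery take $k^{E}$ samples, up to powers of $\log p$. As $\rho\to0$, the exponent behaves as follows.*

| Noise law | Exponent $E$ |
|---|---|
| Worst law on $[-1,1]$ | $\Theta(1/\rho)$ |
| Uniform on $[-1,1]$ | $\Theta(1/\sqrt\rho)$ |
| Any other fixed law on $[-1,1]$ | $O(1)$ |

*The upper bounds are attained in polynomial time for each fixed $\rho$. The lower bounds hold for SQ algorithms and low-degree tests.*

In particular, once $\rho$ is below a small constant multiple of $\epsilon^2$, these methods cannot work with $k^3\log^2p$ samples.

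### 4.1 Lower bound

We place a mask along a hidden sparse direction and keep the other directions Gaussian. This is the method of Diakonikolas, Kane and Stewart (2017, 2019). The new ingredient is Theorem 3.2.

### 4.2 Algorithm

Suppose that $D$ is even and no mask of order $D-1$ exists. Then every poor guess leaves a trace in a moment of degree at most $D$, and the trace suggests a better guess.

Let $H_j(X)$ be the symmetric tensor with $\langle H_j(X),v^{\otimes j}\rangle=h_j(\langle X,v\rangle)$ for all unit $v$. Stack $H_0,\dots,H_D$ into a vector $\Phi(X)$, and write $\Phi_i=\Phi(X_i)$. For Gaussian $X$, the matrix $\mathbb E\Phi\Phi^\top$ is an orthogonal projection. With $\xi=(45D\log p)^D/\sqrt{\alpha n}$, define
$$\mathcal W_B=\Big\{b\in[0,1]^n:\ \tfrac1n\sum_ib_i\Phi_i\Phi_i^\top\preceq B(I+\Gamma)\text{ for some }\|\Gamma\|_{\max}\le\xi\Big\}.$$
Maximizing $\sum b_i$ over this set is a semidefinite program.

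Write $z_i=y_i-\langle X_i,\theta\rangle$ for the residuals of the current $\theta$, and put $\Lambda=2\sqrt{\log(np)}$. The algorithm has four steps.

1. **Filter.** Maximize $\sum b_i$ over $\mathcal W_B$, for a large constant $B$.
2. **Search.** Grow a tree of constant size from $\theta=0$. Children move along leading singular vectors of the tensors $\frac1n\sum b_i\psi(z_i)H_j(X_i)$. Appendix A.5 gives the details.
3. **Refine.** From each node, keep the $k$ largest entries and repeat the following $\lceil\log_2n\rceil$ times. Maximize $\sum b_i$ over the $b\in\mathcal W_1$ supported on $\{i:|z_i|\le1+\gamma/2\}$. Replace $\theta$ by the $k$ largest entries of $\theta+\sum b_iz_iX_i/\sum b_i$. Drop the node if $\sum b_i=0$.
4. **Select.** Choose a refined vector of norm at most $M+1$ for which no sample has both $\|X_i\|_\infty\le\Lambda$ and $z_i\in J$. Apply Refine to it again to obtain $\hat\theta$. Declare sample $i$ clean if $\|X_i\|_\infty\le\Lambda$ and $|z_i|\le1+\gamma/2$.

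The steps adapt known tools: polynomial filtering (Diakonikolas, Kane and Stewart, 2018), sparse semidefinite relaxations (Balakrishnan et al., 2017), search in the singular spaces of Hermite tensors (Diakonikolas, Kane, Kontonis, Tzamos and Zarifis, 2021), and robust hard thresholding (Liu et al., 2020).

**Concluding remarks.** With Gaussian predictors, every positive gap identifies $\theta^*$, but the size of the gap sets the exponent for efficient methods. Among fixed bounded noise laws, only the uniform law makes this exponent diverge.

Our lower bounds concern two restricted models of computation, and we do not claim that the algorithm belongs to either. The upper bound uses Gaussian predictors and a known noise bound, and its leading constant comes from compactness. The bounds match in $\rho$ for a fixed outlier proportion. The sharp dependence on that proportion remains open.

## A Formal Statements and Proofs of Theorems and Lemmas

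### A.1 Formal statement of the lower bound

An SQ algorithm with tolerance $t$ adaptively submits functions $g(X,y)\in[-1,1]$. For each, it receives an adversarially chosen value within $t$ of $\mathbb Eg$. Tolerance $t$ corresponds to about $t^{-2}$ samples.

**Theorem A.1.** *Take $\epsilon,\rho,\nu,D,\tau$ as in Theorem 3.2. Let $k\ge4$, $p\ge2k^2$ and $n_*=k^{(D+1)/2}$. There is a family $\mathcal S$ of $k$-subsets of $[p]$, and a law $P_S$ for each $S\in\mathcal S$, with the following properties. Each $P_S$ is a mixture of $\rho$-outliers and the clean model with $\theta^*=\tau\mathbf 1_S/\sqrt k$, with clean weight at least $1-\epsilon$. For $S$ uniform in $\mathcal S$:*

1. *An SQ algorithm making $m$ queries of tolerance $6/\sqrt{n_*}$ finds $S$, or estimates $\theta^*$ with error below $\tau/2$, with probability at most $(1+mn_*)k^{-\sqrt k}$.*
2. *There is a law $P_0$, under which $X$ and $y$ are independent, such that*
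$$\big(\mathbb E_S\mathbb E_{P_S^n}f-\mathbb E_{P_0^n}f\big)^2\le2\big(e^{16n/n_*}-1\big)\operatorname{Var}_{P_0^n}f$$
*for every square-integrable $f$ that is a polynomial of degree at most $\sqrt k$ in the predictors. Its coefficients may depend arbitrarily on the responses.*
3. *Exhaustive search over $k$-sparse vectors in the unit ball has error below $\tau/2$, and so finds $S$, from $C\rho^{-2}k\log p$ clean samples with probability at least $1-1/p$.*

### A.2 Formal statement of the upper bound

**Theorem A.2.** *Fix $\alpha,\rho,M$ and a weakly closed set $\mathcal N$ of laws on $[-1,1]$. Let $D\ge2$ be even, and suppose that no $\nu\in\mathcal N$ has a mask of order $D-1$ for any $\tau$. Then there are a constant $K=K(\alpha,\rho,M,\mathcal N,D)$ and an algorithm running in time $K(np^D)^{O(1)}$ with the following guarantee.*

*If $\nu\in\mathcal N$, $p\ge2$ and $r\ge K(k\log p)^{2D}$, then with probability $1-O(1/p)$, for every choice of outliers:*

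1. *all $n$ samples are labelled correctly;*
2. *$\hat\theta$ is $k$-sparse and $\|\hat\theta-\theta^*\|_2\le\delta_r:=C\alpha^{-1}\sqrt{k\log p/r}$.*

*In particular, the signed support is correct if every nonzero entry of $\theta^*$ exceeds $\delta_r$ in magnitude.*

To obtain the upper bounds of Theorem 4.1, apply Theorem 3.3 with $\mathcal N$ the set of all laws or a single law. As usual, we ignore numerical precision in semidefinite programs and singular value decompositions.

### A.3 Proof of Theorem 3.2

Matching moments by duality against a response law with heavier tails follows Diakonikolas, Kane, Pensia, Pittas and Stewart (2021). The scale $\tau\asymp\epsilon/\sqrt D$ also appears in Diakonikolas et al. (2026). The comb is modelled on continuous LWE (Bruna et al., 2021).

We choose $c_0$ small, and then $c$ small in terms of $c_0$. Then $D\le\tau^{-2}$ and $\gamma\le\tau^2\le\epsilon/4$. Moreover,
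$$\gamma D/\tau^2\le c^2/c_0^2\ \text{ under (U)},\qquad\gamma/\tau^2\le c/c_0^2\ \text{ under (C)}.\tag{1}$$

Let $w(z)=\min\{1,e^{1-2(|z|-1)/\epsilon}\}$, so that $\int w=2+2\epsilon$. Call $z$ *near* if $|z|\le1+\epsilon/2$, where $w=1$, and *far* otherwise. With $t=z-\tau x$, define
$$G_0(x,z)=\begin{cases}F(t)&|t|\le1,\\0&1<|t|<1+\gamma,\\F(t)&|t|\ge1+\gamma,\ z\text{ near},\\w(z)&|t|\ge1+\gamma,\ z\text{ far}.\end{cases}$$
Let $O_z=\{x:(x,z)\in O\}$. We claim that for every $z$ and every $q\in\mathcal P_D$,
$$\Big|\int(G_0-w)\,q\,\phi\,dx\Big|\le\int_{O_z}G_0\,|q|\,\phi\,dx.\tag{2}$$
The proof uses inequalities (P1)–(P3) of Appendix B.

**Far $z$.** Write $|z|=1+s\epsilon/2$ with $s>1$, so that $w=e^{1-s}$. The interval $O_z^c$ lies at distance at least $s\epsilon/(4\tau)$ from the origin. For small $c_0$,
$$3^D\,\mathbb P(Z\in O_z^c)^{1/2}\le3^De^{-Ds^2/(64c_0^2)}\le w/4.\tag{3}$$
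By (P1), $\int_{O_z^c}|q|\phi\le w\|q\|_1/4$. The function $G_0-w$ vanishes on $O_z$ and is at most 2 in magnitude. So the left side of (2) is at most $w\|q\|_1/2$, while the right side is at least $3w\|q\|_1/4$.

**Near $z$, uniform law.** Here $G_0-w$ equals $-1$ on two intervals of length $\gamma/\tau$ and vanishes elsewhere. Each interval borders its own half-line of $O_z$. By reflection, it suffices to prove for $|x_0|\le3/\tau$ that
$$\int_{x_0}^{x_0+\gamma/\tau}|q|\phi\le\frac12\int_{x_0}^\infty|q|\phi.\tag{4}$$

Let $I=[x_0,x_0+\tau D]$, which contains the interval on the left. On $I$ we have $\phi(x)=\phi(x_0)e^{s(x)}$, where $s$ is quadratic and $|s|\le4D$.

Replace $e^s$ by its first $30D$ Taylor terms. The relative error is at most $e^{8D}(4e/30)^{30D}\le1/2$. So a polynomial $P$ of degree at most $61D$ satisfies $\frac12|q\phi|\le|P|\le\frac32|q\phi|$ on $I$. By (P2),
$$\max_I|q|\phi\le\frac{CD^2}{\tau D}\int_I|q|\phi .$$
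Multiplying by $\gamma/\tau$ and using (1) proves (4).

**Near $z$, comb law.** Now $G_0=F(z-\tau x)$ for all $x$. As a function of $x$, it is periodic with mean one and frequency $\Omega=2\pi\tau/T\ge\tau/\gamma$. Its Fourier coefficients have modulus at most one.

We have $\mathbb E[h_j(Z)e^{i\omega Z}]=(i\omega)^je^{-\omega^2/2}/\sqrt{j!}$ and $\sum_{j\le D}\omega^{2j}/j!\le2^De^{\omega^2/2}$. By Cauchy–Schwarz,
$$|\mathbb E\,q(Z)e^{i\omega Z}|\le2^{D/2}e^{-\omega^2/4}\|q\|_2 .$$
Sum over the nonzero multiples $\omega$ of $\Omega$ and apply (P1). The left side of (2) is then at most $C^De^{-\Omega^2/4}\|q\|_1$.

For the right side, put $A=6/\tau$. Then $[A/2,A]\subset O_z$, and $G_0=2$ on a subset $E$ of this interval of length at least $A/6$. Let $m_q=\int_E|q|\,dx$. On a subset of $E$ of length at least $A/12$, we have $|q|\le12m_q/A$. So (P3) gives $\max_{[-A,A]}|q|\le2\cdot96^Dm_q$.

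Since $A^2\ge36D$, (P1) shows that $[-A,A]$ carries at least half of $\|q\|_1$. Thus $\|q\|_1\le4\cdot96^Dm_q$, and the right side of (2) is at least
$$2\phi(A)m_q\ge C^{-D}e^{-18/\tau^2}\|q\|_1 .$$
As $D\le\tau^{-2}$, inequality (2) holds once $\Omega\tau$ exceeds a universal constant. This follows from (1).

**Correcting the moments.** Consider the functions $\Psi=\sum_{j\le D}\psi_j(z)x^j$ with bounded, measurable, compactly supported $\psi_j$. By (2), the functional $\Psi\mapsto\iint(w-G_0)\Psi\phi$ has norm at most one in $L^1(\mathbf 1_OG_0\phi\,dx\,dz)$.

By the Hahn–Banach theorem, it is represented by a function $u$ with $|u|\le1$ that vanishes outside $O$. Then $G=(1+u)G_0$ is nonnegative and satisfies $\iint G\Psi\phi=\iint w\Psi\phi$.

Therefore $G\phi/(2+2\epsilon)$ is a probability density whose $z$-marginal is proportional to $w$. It is a mask of order $D$, with $a\ge1/(1+\epsilon)\ge1-\epsilon$.

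Finally, $R=G/w$ is at most 4, except at clean points with far $z$. There $R\le2/w$, and by (3) those values of $x$ have Gaussian probability at most $w^2/16$. So $\mathbb ER^2\le17$. ∎

### A.4 Proof of Theorem A.1

Choose a prime $\ell\in[k,2k]$. Let $\mathcal S$ consist of the graphs, over $k$ fixed points, of the polynomials over $\mathbb F_\ell$ of degree at most $\sqrt k$. These are $k$-subsets of a set of size $k\ell\le p$. There are at least $k^{\sqrt k}$ of them, and any two share at most $\sqrt k$ elements.

Put $v_S=\mathbf 1_S/\sqrt k$. For $S\ne S'$ we have $0\le\langle v_S,v_{S'}\rangle\le k^{-1/2}$, and hence $\|\tau v_S-\tau v_{S'}\|_2\ge\tau$.

Under $P_0$, let $X\sim N(0,I_p)$, and let $y$ be independent with density proportional to $w$. Let $P_S$ have density $R_S=R(\langle X,v_S\rangle,y)$ with respect to $P_0$. It is a mixture of the stated form.

By the mask property, $R-1=\sum_{j>D}a_j(z)h_j(x)$. So in $L^2(P_0)$,
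$$\langle R_S-1,R_{S'}-1\rangle=\sum_{j>D}\langle v_S,v_{S'}\rangle^j\,\mathbb Ea_j(y)^2\in\begin{cases}[0,16]&S=S',\\ [0,16/n_*]&S\ne S'.\end{cases}\tag{5}$$

**Part 1.** Fix a query $g$. Let $\mathcal A$ be the set of $S$ with $|\mathbb E_{P_S}g-\mathbb E_{P_0}g|>6/\sqrt{n_*}$. For suitable signs, Cauchy–Schwarz and (5) give
$$36|\mathcal A|^2/n_*\le\Big\|\sum_{S\in\mathcal A}\pm(R_S-1)\Big\|^2\le16|\mathcal A|+16|\mathcal A|^2/n_* .$$
Thus $|\mathcal A|\le n_*$.

Let the oracle answer $\mathbb E_{P_0}g$ whenever this is allowed, and fix the algorithm's randomness. All but $mn_*$ sets $S$ produce the same output. That output is correct for at most one of them.

**Part 2.** Expand
$$\prod_iR_S(X_i,y_i)=\sum_{I\subseteq[n]}\prod_{i\in I}\big(R_S(X_i,y_i)-1\big).$$
Terms with different $I$ are orthogonal, also across different $S$. Terms with $|I|>j_0:=\sqrt k/(D+1)$ are orthogonal to $f$.

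By Cauchy–Schwarz, the squared difference of means is at most $\operatorname{Var}f$ times
$$\mathbb E_{S,S'}\sum_{1\le j\le j_0}\binom nj\langle R_S-1,R_{S'}-1\rangle^j\le\big(1+n_*^{j_0}/|\mathcal S|\big)\big(e^{16n/n_*}-1\big).$$
It remains to note that $n_*^{j_0}=k^{\sqrt k/2}\le|\mathcal S|$.

**Part 3.** Output any $k$-sparse vector in the unit ball that leaves no residual in $J$. The vector $\theta^*$ qualifies.

Consider a vector at distance $\sigma\in[\tau/2,2]$ from $\theta^*$. Both noise laws give $[1-\sigma/3,1]$ mass at least $\sigma/9$. For $e$ in this interval, $J-e\subset[0,3\sigma]$. So a clean residual lies in $J$ with probability at least
$$\frac\sigma9\cdot\frac{\gamma\,\phi(3)}{2\sigma}\ge c\rho .$$
Lemma B.1 excludes all such vectors simultaneously. ∎

### A.5 Proof of Theorem A.2

We work on the events of Lemmas B.1 and B.2, which involve only the clean samples. Everything below is deterministic on these events.

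Let $b^*$ be the indicator of the clean samples, and put $N=\lfloor1/\xi\rfloor$. By increasing $K$, we can make $N/k^D$ as large as we wish. Lemma B.2 gives $b^*\in\mathcal W_1$. For $b\in\mathcal W_B$ and any vector $q$ with at most $N$ nonzero entries,
$$\frac1n\sum_ib_i\langle\Phi_i,q\rangle^2\le B\big(\|q\|_2^2+\xi\|q\|_1^2\big)\le2B\|q\|_2^2.\tag{6}$$

**Lemma A.3 (Filter).** *If $B\ge1$ and $b$ maximizes $\sum b_i$ over $\mathcal W_B$, then $\sum_{i\text{ clean}}(1-b_i)\le n/B$.*

*Proof.* Give each clean sample weight 1 and each outlier weight $(1-1/B)b_i$. The resulting matrix is at most $(I+\Gamma^*)+(B-1)(I+\Gamma)$, where $\Gamma^*$ and $\Gamma$ certify $b^*$ and $b$. So these weights lie in $\mathcal W_B$. Comparing their sum with that of $b$ proves the claim. ∎

**Lemma A.4 (Refine).** *Let $\delta_1=c\alpha\gamma^2$ with $c$ small. From any $k$-sparse vector within $\delta_1$ of $\theta^*$, Refine returns a vector within $\delta_r$ of $\theta^*$.*

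*Proof.* Let $u$ be a $2k$-sparse unit vector. Since $x^2=\sqrt2h_2(x)+1$, inequality (6) gives, for every $b\in\mathcal W_1$,
$$\frac1n\sum b_i\langle X_i,u\rangle^2\le2,\qquad\frac1n\sum b_i\langle X_i,u\rangle^4\le6.\tag{7}$$

Consider one iteration, with weights $b$, error $\Delta=\theta^*-\theta$ and $\delta=\|\Delta\|_2\le\delta_1$. Let $A=\{i:|z_i|\le1+\gamma/2\}$ and $\beta=96\delta^4/\gamma^4$.

Outliers in $A$ and clean samples outside $A$ have $|\langle X_i,\Delta\rangle|\ge\gamma/2$. By (7), the outliers have total weight at most $\beta n$, and at most $\beta n$ clean samples lie outside $A$. Since $b^*\mathbf 1_A$ is feasible, $\sum b_i\ge r-\beta n$. Together these facts give
$$\sum|b_i-b_i^*|\le3\beta n,\qquad\sum b_i\ge\alpha n/2 .$$

Whenever $b_i\ne b_i^*$, we have $|z_i|\le2+|\langle X_i,\Delta\rangle|$. Hölder's inequality and (7), applied to both $b$ and $b^*$, yield
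$$\Big|\frac1n\sum(b_i-b_i^*)z_i\langle X_i,u\rangle\Big|\le C\sqrt\beta .$$
Lemma B.2 gives
$$\Big|\frac1n\sum b_i^*z_i\langle X_i,u\rangle-\frac rn\langle\Delta,u\rangle\Big|\le2k\xi\delta+C\sqrt{k\log p/r}.$$
So the vector $\tilde\theta=\theta+\sum b_iz_iX_i/\sum b_i$ satisfies
$$|\langle\tilde\theta-\theta^*,u\rangle|\le\frac C\alpha\Big(\frac{\delta^2}{\gamma^2}+k\xi\delta+\sqrt{\frac{k\log p}r}\Big).$$

Let $\theta^+$ keep the $k$ largest entries of $\tilde\theta$, and let $U$ be the union of the supports of $\theta^+$ and $\theta^*$. Since $\theta^+$ is a best $k$-sparse approximation of $\tilde\theta_U$,
$$\|\theta^+-\theta^*\|_2\le2\|\tilde\theta_U-\theta^*\|_2\le\delta/2+\delta_r/4 .$$
For large $K$ we have $\delta_r\le\delta_1$, so the bound can be iterated. After $\lceil\log_2n\rceil$ iterations the error is at most $\delta_1/n+\delta_r/2\le\delta_r$. ∎

Put $\delta_0=\delta_1/2$. Let $\psi_1,\psi_2,\dots$ enumerate the compactly supported trapezoid functions of height one with rational corners.

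**Lemma A.5 (Trace of a poor guess).** *There is an integer $L\ge1$ such that the following holds with $\eta=1/L$. Let $\tau\in[\delta_0,M]$, $a\in[\alpha,1]$ and $\nu\in\mathcal N$. Let $\mu=\mu_c+Q$ be a sum of finitely supported nonnegative measures, of total mass at most one, with $Q$ concentrated on $O$. Suppose that for all $s,t$,*
$$\big|\mu_c(x\le s,\ z-\tau x\le t)-a\,\mathbb P(Z\le s)\,\nu((-\infty,t])\big|\le\eta .$$
*Then $|\int\psi_l(z)h_j(x)\,d\mu|\ge\eta$ for some $l\le L$ and $1\le j\le D$.*

*Proof.* Otherwise take a counterexample $\mu^{(L)}$ for each $L$. Along a subsequence, $\tau$ and $a$ converge, $\nu$ converges weakly within $\mathcal N$, and $Q$ converges vaguely. We use the same letters for the limits.

The clean parts converge weakly to $aP_{\tau,\nu}$. The limit $\mu=aP_{\tau,\nu}+Q$ has mass at most one and satisfies condition 1 of Definition 3.1.

Fix $l$. We have $\int\psi_lh_j\,d\mu^{(L)}\to0$ for $1\le j\le D$, so $\int\psi_lx^D\,d\mu^{(L)}$ is bounded. As $D$ is even, the functions $\psi_lh_j$ with $j<D$ are uniformly integrable. Hence $\int\psi_lh_j\,d\mu=0$ for $1\le j<D$.

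The trapezoids determine locally finite signed measures on $\mathbb R$. So $\mu$ is a mask of order $D-1$, a contradiction. ∎

**The search tree.** Set $B=2/\eta$ and $\kappa=\eta/(8\sqrt B)$, and let $b$ be the weights from Filter. Put $s_0=k$ and $s_{t+1}=s_t+\lceil s_t/\kappa^2\rceil$. At a node $\theta$ of depth $t$, do the following for each $l\le L$ and $1\le j\le D$.

- Form $Y=\frac1n\sum b_i\psi_l(z_i)H_j(X_i)$. Let $\tilde Y$ keep its $N$ entries of largest magnitude, and view $\tilde Y$ as a $p\times p^{j-1}$ matrix.
- For each left singular vector $u$ with squared singular value at least $\eta^2/8$, let $\tilde u$ keep its $\lceil s_t/\kappa^2\rceil$ entries of largest magnitude.
- Create the children $\theta\pm\kappa\delta_0\tilde u$.

Stop at depth $t_*=\lceil M^2/(\kappa\delta_0)^2\rceil$. At depth $t$, the error $\theta^*-\theta$ is $s_t$-sparse, and $s:=s_{t_*}$ is at most a constant times $k$. We take $K$ so large that $N\ge8Bs^D/\eta^2$, and that Lemma B.1 at sparsity $s$ has error at most $\eta/2$.

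**Lemma A.6 (Search).** *The size of the tree is bounded independently of $k,p,n$, and some node is within $\delta_0$ of $\theta^*$.*

*Proof.* By Cauchy–Schwarz and (6), $|\langle Y,q\rangle|\le\sqrt{2B}\|q\|_2$ for every $N$-sparse $q$. Therefore
$$\|\tilde Y\|_F^2\le2B,\qquad\|Y-\tilde Y\|_{\max}\le\sqrt{2B/N}.$$
Each tensor thus supplies at most $16B/\eta^2$ singular vectors, which bounds the size of the tree.

Take a node of depth $t<t_*$ with $\theta^*-\theta=\tau v$, where $\|v\|_2=1$ and $\tau\in[\delta_0,M]$. Give the point $(\langle X_i,v\rangle,z_i)$ mass $b_i/n$. By Lemmas A.3 and B.1, this measure satisfies the hypothesis of Lemma A.5 with $a=r/n$. So one of the tensors has $|\langle Y,v^{\otimes j}\rangle|\ge\eta$.

Since $\|v^{\otimes j}\|_1\le s^{D/2}$, we get $|\langle\tilde Y,v^{\otimes j}\rangle|\ge\eta/2$, and hence $\|\tilde Y^\top v\|_2^2\ge\eta^2/4$. The discarded singular values contribute at most $\eta^2/8$ to this quantity. So some retained $u$ has $\langle u,v\rangle^2\ge\eta^2/(16B)=4\kappa^2$.

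The entries removed from $u$ are at most $\kappa/\sqrt{s_t}$ in magnitude, so $|\langle\tilde u,v\rangle|\ge\kappa$. One child therefore has squared error at most
$$\tau^2-2\kappa^2\delta_0\tau+\kappa^2\delta_0^2\le\tau^2-\kappa^2\delta_0^2 .$$
The root has error at most $M$. Following such children reaches error at most $\delta_0$ by depth $t_*$. ∎

**Completing the proof.** Keeping the $k$ largest entries of the node from Lemma A.6 at most doubles its error. By Lemma A.4, its refinement is within $\delta_r$ of $\theta^*$.

For large $K$, we have $\Lambda\sqrt{2k}\,\delta_r<\gamma/4$. Under any $k$-sparse vector within $\delta_r$ of $\theta^*$, each sample with $\|X_i\|_\infty\le\Lambda$ thus has a residual less than $\gamma/4$ away from its true residual. So this refinement passes the test in Select.

Conversely, $\mathbb P(e+\sigma Z\in J)$ has a positive lower bound over $|e|\le1$ and $\sigma\in[\delta_1,2M+1]$. By Lemma B.1, for large $K$, every vector that passes the test is within $\delta_1$ of $\theta^*$. The last call to Refine then gives error at most $\delta_r$. The residual bound above shows that all labels are correct.

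The algorithm solves at most $K\lceil\log_2n\rceil$ semidefinite programs and singular value problems, each of size $(np^D)^{O(1)}$. ∎

## B Auxiliary Lemmas and Proofs

We use three classical inequalities. In each, $q$ is a polynomial of degree at most $d$, where $d\ge1$.

**(P1)** Gaussian hypercontractivity states that $\|q\|_t\le(t-1)^{d/2}\|q\|_2$ for $t\ge2$, in any number of variables (O'Donnell, 2014). With $t=4$, Hölder's inequality gives $\|q\|_2\le3^d\|q\|_1$. Hence $\int_A|q|\phi\le3^d\,\mathbb P(Z\in A)^{1/2}\|q\|_1$ for every Borel set $A$.

**(P2)** Markov's polynomial inequality states that $\max_I|q'|\le2d^2|I|^{-1}\max_I|q|$ on an interval $I$. So $|q|$ is at least half its maximum on an interval of length $|I|/(4d^2)$. Hence $\max_I|q|\le8d^2|I|^{-1}\int_I|q|$.

**(P3)** Remez's inequality gives $\max_I|q|\le(4|I|/|E|)^d\sup_E|q|$ for measurable $E\subset I$. For (P2) and (P3), see Borwein and Erdélyi (1995).

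**Lemma B.1.** *Consider the intersections of two halfspaces in $(X,e)$, each involving at most $s$ coordinates of $X$. With probability at least $1-1/p$, the empirical frequency of every such set among the clean samples is within $C\sqrt{s\log p/r}$ of its probability.*

*Proof.* The class cuts at most $\big(p^s(m+1)^{s+2}\big)^2$ subsets from $m$ points, so its VC dimension is $O(s\log p)$. For VC dimension $V$, the uniform deviation is at most $C\sqrt{(V+\log p)/r}$ with probability at least $1-1/p$. This is Theorem 8.3.23 of Vershynin (2018) combined with the bounded differences inequality. ∎

**Lemma B.2.** *With probability $1-O(1/p)$, the clean samples satisfy*
$$\Big\|\frac1r\sum\Phi_i\Phi_i^\top-\mathbb E\Phi\Phi^\top\Big\|_{\max}\le\xi,\qquad\Big\|\frac1r\sum e_iX_i\Big\|_\infty\le2\sqrt{\frac{\log p}r},\qquad\max_i\|X_i\|_\infty\le\Lambda .$$

*Proof.* The first matrix has at most $p^{4D}$ entries. Each is a centred Gaussian polynomial of degree at most $2D$ and variance at most $9^D/r$. Apply (P1) and Markov's inequality with $t=(4D+1)\log p$. Each entry exceeds $\exp(1)(3t)^D/\sqrt r\le\xi$ in magnitude with probability at most $p^{-4D-1}$, and a union bound gives the first claim.

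Given the noise, each coordinate of $\frac1r\sum e_iX_i$ is centred Gaussian with variance at most $1/r$. Gaussian tail bounds and a union bound give the other two claims. ∎
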